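# On the Complexity of Exposing Topology-Ignorant Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-based defenses project an input onto a generative model of the data before classifying it. Jang, Jha and Jha argued that a model with the wrong topology must give high density to some point off the data manifold. In this paper, we ask how hard it is to find such a point. We show that the answer is governed by the integral homology of the manifold. For a disconnected manifold the problem is easy. For a connected manifold with a nonzero Betti number in positive degree it is PPAD-complete. If the reduced homology is finite and nonzero, it is complete for the intersection of the classes PPA$_p$ over the torsion primes $p$. If the reduced homology vanishes but the manifold is not contractible, it is hard for PLS, PPP and every PPA$_p$ at once. It is then complete for the Frege search class whenever the fundamental group has a nontrivial finite quotient. These lower bounds already hold for flows with one coupling layer.

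## 1 Introduction

The Invert-and-Classify (INC) defense searches the latent space of a generative model for a sample close to the input, and classifies that sample (Ilyas et al., 2017; Samangouei et al., 2018). It relies on likely samples being close to the data manifold.

Jang et al. (2020) pointed out a topological obstacle. If the superlevel sets of the latent density have fewer components than the data manifold, the model must contain *artifacts*: likely samples that lie off the manifold (their Theorem 2 and Corollary 1). They extended the mismatch to higher Betti numbers (their Appendix D.4), and they observed INC running into artifacts.

These are existence statements, and an artifact affects a defense only if some computation reaches it. This leads to the following question:

> When topology forces a generative model to have an artifact, how hard is it to find one?

The mismatch in the number of components turns out to be the **only** easy case. Every other mismatch gives a PPAD-hard problem, and the hardest mismatches are those that homology cannot detect.

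**Contributions and Roadmap.** Section 2 reviews related work, and Section 3 fixes the models and complexity classes. Section 4 states our classification and applies it to INC. The classification is exact except for acyclic manifolds whose fundamental group has no nontrivial finite quotient, where we prove only the lower bound. Section 5 gives examples.

## 2 Related work

### 2.1 Topological mismatch in generative models

Later work has made the mismatch quantitative. Cornish et al. (2020) show that bi-Lipschitz constants must diverge when the supports are not homeomorphic. Tanielian et al. (2020) and Salmona et al. (2022) relate the Lipschitz constant to the mass left between modes. These results do not address the cost of locating an artifact. Garg et al. (2020) show that computational hardness can protect a classifier, using a learning task built from cryptography. In our setting the data manifold is arbitrary and fixed.

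### 2.2 Topological search problems

Finding an artifact is a computational form of the no-retraction theorem. For spheres it is essentially Brouwer's problem, which is PPAD-complete (Papadimitriou, 1994; Chen & Deng, 2009). Gao et al. (2024) prove that finding just three adjacent colors in a high-dimensional Sperner coloring remains PPAD-complete. Sperner problems on non-orientable domains are PPA-complete (Grigni, 2001; Deng et al., 2016), and Filos-Ratsikas et al. (2021) give Borsuk–Ulam type problems that are complete for PPA$_p$.

These are the closest results to ours, and each concerns particular spaces. We know of no earlier classification over all spaces, and of no earlier no-retraction problem that is hard for PLS or PPP.

Our proof borrows the use of commutators as AND gates from Barrington (1989). Lemma 5 is related in spirit to Bridson's (2022) short presentations for direct powers of perfect groups. Groups with unique roots were studied by Baumslag (1960).

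## 3 Background

### 3.1 Data manifolds

A *polyhedron* is a finite simplicial complex with rational vertices, and all piecewise linear (PL) maps have rational data. We model the data manifold as a fixed nonempty polyhedron $M\subset\mathbb R^d$. Every compact smooth submanifold, with or without boundary, is arbitrarily close to a polyhedron of the same homotopy type.

We regard $M$ as a subset of $\mathbb R^d\times\{0\}\subset\mathbb R^n$, where $n\ge 2d$ is fixed. We also fix a PL retraction $\rho$ of a neighborhood onto $M$, and a rational $0<\delta\le1$ such that $\rho$ is defined within distance $2\delta$ of $M$.

### 3.2 Generative models

A *flow* $G:\mathbb R^n\to\mathbb R^n$ is a composition of invertible affine maps and additive coupling layers $(u,v)\mapsto(u,v+f(u))$, where $f$ is a ReLU network (Dinh et al., 2014). All weights are rational. Both $G$ and $G^{-1}$ can be evaluated exactly in polynomial time, and both are $2^{\mathrm{poly}}$-Lipschitz.

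Jang et al. identify a superlevel set of the model with the image of a latent superlevel set. This is valid when the Jacobian determinant is constant, as it is here. For an isotropic Gaussian latent vector, the superlevel sets are therefore images of balls. We normalize the one of interest to be $G(B)$, where $B$ is the closed unit ball.

### 3.3 Total search problems

TFNP consists of the search problems whose solutions always exist, have polynomial length, and can be checked in polynomial time. Reductions are polynomial-time and many-one.

**PPAD and PPA$_p$.** Let $p$ be a prime or $0$; congruence modulo $0$ means equality. An instance of Imbalance$_p$ describes an integer matrix $a(u,v)$ indexed by $\Omega=\{0,1\}^k$. The entries are bounded by a constant. Each row and column has boundedly many nonzero entries, which can be listed in polynomial time. Put
$$b(u)=\sum_v\big(a(u,v)-a(v,u)\big).$$
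Given that $b(0)\not\equiv0\pmod p$, the task is to find $u\ne0$ with $b(u)\not\equiv0\pmod p$.

This problem is PPAD-complete for $p=0$ (Beame et al., 1998; Goldberg & Hollender, 2021). It is PPA$_p$-complete for prime $p$ (Hollender, 2021), and PPA$_2$ is PPA. It remains complete when $b(0)\equiv1$: use End-of-Line if $p=0$, and rescale $a$ otherwise.

**FREGE.** Suppose each instance $I$ of a problem $P\in$ TFNP determines a Boolean circuit of constant, NOT and binary AND gates. The circuit may be exponentially large. Its gates have encodings of polynomial length and polynomially bounded levels. The type, level and inputs of a gate are computable in polynomial time, and inputs have lower level.

An *Inspector* is a polynomial-time algorithm that receives $I$ and query access to an arbitrary $0/1$ labeling of the gates. It must output either a solution of $I$ or a gate whose label is inconsistent with its type and the labels of its inputs. We say $P\in$ FREGE if such circuits and an Inspector exist.

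This is Thapen's (2024) game for PSPACE, with circuits of polynomial depth in place of quantified formulas. Thapen shows that his class is the Frege search class of Beckmann & Buss (2017), and that it contains PLS, PPA and PPP. Quantified formulas form a circuit of the above kind, so FREGE contains these classes.

## 4 Complexity of artifacts from generative models

All proofs are given in Appendix B.

### 4.1 The artifact problem

**Definition 1.** The problem $\mathrm{Art}(M)$ is the following. Given a flow $G$, find a rational point of polynomial bit length that is either

- a *missed point* $x\in M\setminus G(B)$, or
- an *artifact* $y\in G(B)$ with $\operatorname{dist}(y,M)>\delta$.

The problem is total whenever $M$ is not contractible (Appendix B.1). Suppose the superlevel set of the data density lies within $\delta$ of $M$, as in Lemma 3 of Jang et al. Then an artifact is a point of the kind described in their Corollary 1.

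### 4.2 Main theorem

Write $\tilde H_*(M)$ for the direct sum of the reduced integral homology groups.

**Theorem 1.** Let $M$ be a non-contractible polyhedron.

1. If $M$ is disconnected, $\mathrm{Art}(M)$ is solvable in polynomial time.
2. If $M$ is connected and $\tilde H_*(M)$ is infinite, $\mathrm{Art}(M)$ is PPAD-complete.
3. If $\tilde H_*(M)$ has finite order $m>1$, $\mathrm{Art}(M)$ is complete for $\bigcap_{p\mid m}\mathrm{PPA}_p$.
4. If $\tilde H_*(M)=0$, $\mathrm{Art}(M)$ is FREGE-hard, and hence hard for PLS, PPP and every PPA$_p$. It is FREGE-complete if $\pi_1(M)$ has a nontrivial finite quotient.

The lower bounds hold for flows that have one coupling layer and satisfy $M\subset G(B)$.

To prove a lower bound for a problem $P$, we construct a contraction of $M$ that is defective only at points revealing a solution of $P$. There are three steps.

- If $P\in\mathrm{PPA}_p$, loops have unique $p$-th roots once such defects are allowed.
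- Commutators and roots can simulate an Inspector inside $\pi_1(M)$. This contracts every loop.
- An induction over skeleta then contracts all of $M$.

### 4.3 Application to manifold-based defenses

**Corollary 1.** Let $M$ be connected and non-contractible. Suppose some problem in the class that Theorem 1 assigns to $M$ is hard on average. Then there is an efficiently samplable distribution of flows with $M\subset G(B)$, all having artifacts, for which no efficient algorithm finds an artifact with non-negligible probability.

In particular, take an efficient attack followed by an efficient implementation of INC that keeps its latent iterates in $B$. Except with negligible probability, every generated iterate stays within $\delta$ of $M$.

The class-aware models of Jang et al. use one Gaussian for each component $M_i$ of $M$. To cover them, fix disjoint closed unit balls $B_i$ with rational centers $(c_i,0)\in\mathbb R^d\times\{0\}$. Ask for a point of some $M_i\setminus G(B_i)$, or for an artifact in some $G(B_i)$.

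**Corollary 2.** If $M$ has a nonzero Betti number in positive degree, the class-aware problem is PPAD-complete.

## 5 Examples

| Data manifold | $\tilde H_*$ | Complexity of $\mathrm{Art}(M)$ |
|---|---|---|
| Two moons | $\mathbb Z$ in degree $0$ | polynomial time |
| Circle, sphere, torus, Klein bottle | infinite | PPAD-complete |
| $\mathbb{RP}^2$ | $\mathbb Z/2$ | PPA-complete |
| Lens space $L(6,1)$ minus an open ball | $\mathbb Z/6$ | complete for $\mathrm{PPA}_2\cap\mathrm{PPA}_3$ |
| $SO(3)/A_5$ minus an open ball | $0$ | FREGE-complete |

The last three manifolds have the Betti numbers of a point, so a comparison of Betti numbers does not detect their artifacts.

The space $SO(3)/A_5$ of poses of an icosahedron is the Poincaré homology sphere, whose fundamental group has order 120. Its artifact problem is PPAD-complete. Removing a small ball of poses from the data makes the problem FREGE-complete.

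## 6 Conclusion

The existence argument of Jang et al. becomes an efficient algorithm for disconnected data. Unless PPAD is easy, it does so in no other case. For connected manifolds with nonzero reduced homology, the homology determines the exact complexity.

The result has three limitations.

- The hard flows are constructed, not trained, and have very large Lipschitz constants. For fixed $M$ the latter is unavoidable, since grid search is polynomial in these constants.
- The lower bounds need some ambient room. For a circle in the plane, the center is an artifact of every flow that misses no point.
- We do not address the other INC failure reported by Jang et al., namely bad initialization.

## References

- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- G. Baumslag. Some aspects of groups with unique roots. *Acta Math.*, 1960.
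- P. Beame, S. Cook, J. Edmonds, R. Impagliazzo, T. Pitassi. The relative complexity of NP search problems. *JCSS*, 1998.
- A. Beckmann, S. Buss. The NP search problems of Frege and extended Frege proofs. *ACM TOCL*, 2017.
- M. Bridson. Concise presentations of direct powers. *Proc. AMS*, 2022.
- X. Chen, X. Deng. On the complexity of 2D discrete fixed point problem. *TCS*, 2009.
- R. Cornish, A. Caterini, G. Deligiannidis, A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.
- X. Deng, J. Edmonds, Z. Feng, Z. Liu, Q. Qi, Z. Xu. Understanding PPA-completeness. *CCC*, 2016.
- L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.
- J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *STOC*, 2021.
- A. Filos-Ratsikas, A. Hollender, K. Sotiraki, M. Zampetakis. A topological characterization of modulo-$p$ arguments and implications for necklace splitting. *SODA*, 2021.
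- R. Gao, M. Roghani, A. Rubinstein, A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. arXiv:2409.15713, 2024.
- S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. *ALT*, 2020.
- P. Goldberg, A. Hollender. The Hairy Ball problem is PPAD-complete. *JCSS*, 2021.
- M. Grigni. A Sperner lemma complete for PPA. *IPL*, 2001.
- A. Hollender. The classes PPA-$k$: Existence from arguments modulo $k$. *TCS*, 2021.
- A. Ilyas, A. Jalal, E. Asteri, C. Daskalakis, A. Dimakis. The robust manifold defense. arXiv:1712.09196, 2017.
- U. Jang, S. Jha, S. Jha. On the need for topology-aware generative models for manifold-based defenses. *ICLR*, 2020.
- K. Ko, H. Friedman. Computational complexity of real functions. *TCS*, 1982.
- C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*, 1994.
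- A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- P. Samangouei, M. Kabkab, R. Chellappa. Defense-GAN. *ICLR*, 2018.
- U. Tanielian, T. Issenhuth, E. Dohmatob, J. Mary. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.
- N. Thapen. How to fit large complexity classes into TFNP. arXiv:2412.09984, 2024.

## A Mathematical background

Fix a problem $P\in$ TFNP.

### A.1 Maps with defects

We adapt the polynomial-time real functions of Ko & Friedman (1982).

**Definition 2.** A *$P$-map* $f:X\to Y$ between polyhedra is a family of partial maps $f_I$, one for each instance $I$, together with a polynomial $q$ and a polynomial-time algorithm. Given $I$, $1^t$ and a rational $x'\in X$, the algorithm returns either a solution of $I$ or a rational $y'\in Y$. In the second case, $f_I(x)$ is defined and lies within $2^{-t}$ of $y'$ for every $x\in X$ within $2^{-q(|I|+t)}$ of $x'$.

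Two $P$-maps *agree* if they are equal wherever both are defined. We write $f\simeq_Pf'$ if some $P$-map on $X\times[0,1]$ agrees with $f$ and $f'$ at the two ends. We call $f$ *$P$-null* if it is $P$-homotopic to a fixed constant map. Three facts will be used.

**(F1) Composition.** PL maps are $P$-maps, and so are products and compositions of $P$-maps. By simplicial approximation, every ordinary homotopy class has a PL representative, and homotopic PL maps are $P$-homotopic.

**(F2) Gluing.** $P$-maps on subpolyhedra $X_1,X_2$ that agree on $X_1\cap X_2$ form a $P$-map on the union. Indeed, for small $r$, a point within $r$ of both pieces is within $O(r)$ of their intersection. For such a point, run both algorithms, with higher precision, at a nearby rational point of the intersection. For any other point only one algorithm is needed.

It follows that $\simeq_P$ is transitive: join two homotopies through the stationary homotopy of the middle map. It also follows that if $f|_A$ is $P$-null, then $f$ extends over $X\cup\operatorname{cone}(A)$. Use the homotopy on a collar of $A$, and the constant on the rest of the cone.

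**(F3) Suspension.** If a PL map $e:X\to X$ has a two-sided $P$-homotopy inverse, then so does its suspension.

To see this, model $\Sigma X$ as $X\times[0,1]$ with a cone on each end. Choose a PL map $\sigma:X\times[0,1]\to\Sigma X$ that sends the ends to the cone points and represents the usual quotient map. For a $P$-map $f$, define $\Sigma f$ as $\sigma\circ(f\times\mathrm{id})$ on the cylinder and as a constant on each cone. This construction respects $\simeq_P$, and $\Sigma\,\mathrm{id}\simeq\mathrm{id}$.

Let $\tilde e$ be $e\times\mathrm{id}$, extended conically. Then $\Sigma f\circ\tilde e=\Sigma(f\circ e)$. Also $\tilde e\circ\Sigma f\simeq_P\Sigma(e\circ f)$, because $\tilde e\circ\sigma$ and $\sigma\circ(e\times\mathrm{id})$ are homotopic relative to the ends.

### A.2 Recursive proofs

Let $\Gamma$ be a finitely presented group with finite generating set $\Lambda$. Words may contain inverses and the letter $1$.

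**Definition 3.** A *recursive proof* assigns to each instance $I$ a set of *names* and a set of *claims*. They have encodings of polynomial length and polynomially bounded ranks in $\mathbb N$. For some constant $C$, the following data are computable in polynomial time.

- Each name has a *definition*, which equates it to a word of length at most $C$ in $\Lambda$ and names of lower rank.
- Each claim is an equation between words of length at most $C$ in $\Lambda$ and names.
- Each claim comes with either a solution of $I$ or at most $C$ *premises*. Premises are definitions or claims of lower rank. They must imply the claim in every group equipped with a homomorphism from $\Gamma$.

Thus an induction of polynomial depth is a recursive proof if each step uses boundedly many earlier equations. Up to renaming, only finitely many *patterns* of a claim and its premises can occur.

### A.3 Groups with unique roots

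Let $S$ be a finite, possibly empty, set of primes. A group $D$ is *uniquely $S$-divisible* if $x\mapsto x^p$ is bijective for each $p\in S$. A subgroup is *root-closed* if it contains these roots of its elements. The *span* of a subset is the smallest root-closed subgroup containing it.

Uniqueness of roots has the following immediate consequences.

- Centralizers are root-closed, so commuting subsets have commuting spans.
- A product of commuting root-closed subgroups is root-closed.
- The center $Z$ and the quotient $D/Z$ are uniquely $S$-divisible. For the quotient, $x^p=y^pz$ with $z\in Z$ gives $x=yz^{1/p}$.

## B Proofs

### B.1 Upper bounds

Define
$$\Phi(x,t)=G\big((1-t)G^{-1}(x)\big),\qquad (x,t)\in M\times[0,1].$$
Call $(x,t)$ *bad* if $\operatorname{dist}(\Phi(x,t),M)>\delta$, and *good* otherwise. A bad rational point solves $\mathrm{Art}(M)$, since either $x$ is missed or $\Phi(x,t)$ is an artifact.

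Color each good point by the vertex of $M$ with the largest barycentric coordinate in $\rho(\Phi(x,t))$, breaking ties by a fixed order. Give all bad points one fixed color. Points of $M\times\{0\}$ are good, and points of $M\times\{1\}$ all have the same color.

Triangulate $M\times[0,1]$ in the standard way and take its edgewise subdivision of mesh $O(2^{-k})$. This subdivision has bounded local complexity and can be navigated in polynomial time. Since $\Phi$ is $2^{\mathrm{poly}}$-Lipschitz, a polynomially large $k$ ensures:

$(*)$ The colors of any set of good points of diameter $O(2^{-k})$ lie in one simplex of $M$.

Indeed, each color has barycentric coordinate at least $1/(d+1)$ at its own point, and therefore a positive coordinate at all the others.

**Totality.** If no vertex is bad, then for such $k$ the map $\Phi$ stays within $2\delta$ of $M$. Then $\rho\circ\Phi$ contracts $M$.

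**Disconnected $M$.** Take vertices $x_0,x_1$ in different components. One of the segments $\{x_i\}\times[0,1]$ has end colors in different components. Bisection finds two adjacent vertices with this property, and one of them is bad by $(*)$.

**Cases 2 and 3.** Let $p=0$ in case 2, and let $p$ be any prime dividing $m$ in case 3. For some $j\ge1$ there are a $j$-cycle $c$ and a $j$-cocycle $\omega$ modulo $p$ with $\omega(c)\not\equiv0$. Represent both with integer coefficients.

Let $\tilde c$ be the subdivision of the prism chain $c\times[0,1]$. For a small oriented $j$-simplex $\tau$, let $\tilde\omega(\tau)$ be the value of $\omega$ on its colors, or $0$ if they do not span a $j$-simplex. Take the small simplices $\sigma$ of dimension $j+1$ and $\tau$ of dimension $j$ as nodes. Set
$$a(\sigma,\tau)=\tilde c(\sigma)\,[\sigma:\tau]\,\tilde\omega(\tau),$$
where $[\sigma:\tau]$ is the incidence number, and set all other entries to zero.

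By $(*)$, we have $b(\sigma)=\tilde c(\sigma)\tilde\omega(\partial\sigma)\equiv0$ unless $\sigma$ has a bad vertex. Also $b(\tau)=-(\partial\tilde c)(\tau)\tilde\omega(\tau)\equiv0$ unless $\tau$ lies in a $j$-simplex of $M\times\{0\}$ and carries all $j+1$ of its colors.

These exceptional $\tau$ lie within $O(2^{-k})$ of a barycenter, so there are boundedly many and they can be listed. The coloring of $M\times\{0\}$ is a simplicial approximation of the identity, so their imbalances sum to $\pm\omega(c)$ modulo $p$. Merge them into the node $0$. This reduces $\mathrm{Art}(M)$ to Imbalance$_p$.

**Case 4.** Let $Q$ be a nontrivial finite quotient of $\pi_1(M)$. Assign elements of $Q$ to the oriented edges of $M$ so that the product around each triangle is $1$, while the product around some edge loop $\gamma$ is not.

Color a $2^k\times2^k$ grid through the map $(s,t)\mapsto(\gamma(s),t)$. Give each grid edge the element of the edge of $M$ joining its colors, or $1$ if there is no such edge. The bottom side has nontrivial product, the top side has product $1$, and the vertical sides coincide. By $(*)$, a cell with good corners has product $1$.

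Use the circuit that computes the product along each dyadic segment from its two halves, with the same gates for both vertical sides. True products along segments of the top and bottom are computable in polynomial time. A wrong label there can therefore be traced down to an inconsistent gate.

Otherwise the labeled product around the whole square is nontrivial. The Inspector queries the sides of its four quarters. It finds either an inconsistent gate or a quarter with nontrivial labeled product, and repeats. After $k$ rounds it has an inconsistent gate or a cell with a bad corner. Hence $\mathrm{Art}(M)\in$ FREGE.

### B.2 Recursive proofs and roots

Let $\Gamma=\pi_1(Y)$ for a connected polyhedron $Y$, and choose based PL loops for $\Lambda$. For a word $w$, let $\ell_w$ concatenate the loops of its letters, giving each equal time. The loop of a name is the loop of its defining word.

**Lemma 1.** Suppose a recursive proof has a claim $w=w'$, computable from $I$ in polynomial time. Then $\ell_w\simeq_P\ell_{w'}$ relative to the base point.

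*Proof.* Unfolding definitions evaluates any $\ell_w$ exactly in polynomial time. Each unfolding multiplies the Lipschitz constant by at most $C$.

Write each equation as a word equal to $1$. For a given pattern, let $Y'$ be the wedge of $Y$ with one circle for each name in the pattern. In $\pi_1(Y')$, the claim is a product of conjugates of the premises and their inverses. Hence there is a PL map to $Y'$ from a square with finitely many disjoint square holes in its interior. It reads the claim on the outer boundary, and a premise or its inverse around each hole. Fix one such map for each pattern.

Now define the square of a claim recursively. Compose the map of its pattern with the map $Y'\to Y$ given by the loops of the names, and fill the holes as follows.

- If a hole carries the definition of a name $N$, its boundary runs along $\ell_N$ and back. Fill it with $\ell_N$ composed with a fixed PL map to $[0,1]$.
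- If a hole carries a claim, insert a rescaled, possibly reflected, copy of the square of that claim.

If a claim comes with a solution of $I$, leave the interior of its square undefined.

The recursion has polynomial depth, and each level changes lengths by a bounded factor. So a ball of suitable radius $2^{-\mathrm{poly}}$ meets at most one hole at each level. Follow this chain of holes. Either it yields a solution, or the map is defined and $2^{\mathrm{poly}}$-Lipschitz on the ball. In the latter case its value at the center is found by polynomially many applications of fixed PL maps.

We have built a $P$-map of a disk with boundary $\ell_w\ell_{w'}^{-1}$. A PL reparametrization turns it into a based homotopy. ∎

**Lemma 2.** Suppose $P$ reduces to Imbalance$_p$, and let $g$ be a generator or a name. There is a name $N[g]$, built from $g$ by a scheme depending only on $I$, with recursive proofs of
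$$N[g]^p=g\qquad\text{and}\qquad N[g^p]=g.$$
For $p=0$ this proves $g=1$.

*Proof.* Assume $b(0)\equiv1$. If $p\neq0$ and $u$ is not a solution, put $c(u)=(\mathbf 1_{u=0}-b(u))/p$. Otherwise put $c(u)=0$.

A *block* $U\subset\Omega$ is the set of strings with a given prefix, and $U_0,U_1$ are its halves. Define names by
$$A(u,v)=g^{a(u,v)},\quad A(u,V)=A(u,V_0)A(u,V_1),\quad A(U,V)=A(U_0,V)A(U_1,V),$$
$$N(u)=g^{c(u)},\qquad N(U)=N(U_0)N(U_1).$$
Define $N'(U)$ like $N(U)$, with a name for $g^p$ in place of $g$. We derive the following claims in order.

1. Any two of these names commute with each other and with $g$. Induct on the sum of the ranks, expanding one definition.
2. $A(U,V)=A(U,V_0)A(U,V_1)$. Induct on $U$, using 1.
3. $A(u,V)=g^{\sum_{v\in V}a(u,v)}$ and $A(U,v)=g^{\sum_{u\in U}a(u,v)}$. Induct on the block. The exponents are bounded and computable in polynomial time.
4. $A(U,\Omega)A(\Omega,U)^{-1}N'(U)$ equals $g$ if $0\in U$, and equals $1$ otherwise. For $U=\{u\}$ this follows from 3 unless $u$ is a solution, in which case we return the resulting solution of $I$. The inductive step uses 1 and 2.
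5. $N'(U)=N(U)^p$. Induct on $U$, using 1.

Take $U=\Omega$ in 4 and 5, and put $N[g]=N(\Omega)$. ∎

Write $[m]$ for the standard degree $m$ map of a sphere, or of each sphere in a wedge.

**Lemma 3.** If $P$ reduces to Imbalance$_p$, then $[p]:S^1\to S^1$ has a two-sided based $P$-homotopy inverse. If $p$ is prime, then also $P\in$ FREGE.

*Proof.* Let $g$ generate $\pi_1(S^1)$, and put $h=\ell_{N[g]}$. The loop of $N[g]^p$ is $h\circ[p]$, and the loop of $N[g^p]$ is $[p]\circ h$. Lemmas 1 and 2 give the first statement.

For the second, use the circuit that evaluates all names in $\mathbb Z/p$, with $g$ a generator. Decode every bit pattern as some group element. Under any labeling the claim $N[g]^p=g$ is false. The Inspector repeatedly moves to a false premise. It reaches either a solution or a false definition, and a false definition exposes an inconsistent gate. ∎

A recursive proof *with $S$-roots* may use bounded terms containing $p$-th roots for $p\in S$. Its inferences need only be valid in uniquely $S$-divisible groups.

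**Lemma 4.** Suppose $P\in\mathrm{PPA}_p$ for all $p\in S$. If $g=1$ has a recursive proof with $S$-roots, where $g\in\Lambda$, then it has an ordinary recursive proof.

*Proof.* Uniquely $S$-divisible groups are defined by the group laws and the laws $(x^{1/p})^p=x=(x^p)^{1/p}$. By the completeness of equational logic, each pattern has a fixed finite derivation. It uses these laws, the premises, the relations of $\Gamma$, and substitution of equals.

Introduce a name for every term in $\Lambda$ and the old names, up to the largest size occurring in these derivations. Define products and inverses directly, and define $t^{1/p}$ as $N[t]$. Lemma 2 proves both root laws. From $t=t'$ we obtain $N[t]=N[t']$ by induction on blocks. Each old step thus becomes a recursion of polynomial depth, so the ranks remain polynomial. ∎

### B.3 Contracting loops

In this subsection $m\ge1$ annihilates $H_1(\Gamma)$ and $H_2(\Gamma)$. Let $S$ be the set of primes dividing $m$, and let $D$ be a uniquely $S$-divisible group.

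For a finite set $T$, let $\Gamma_T$ be the group of functions $\{0,1\}^T\to\Gamma$. Thus $\Gamma_\emptyset=\Gamma$, and $\Gamma_T\le\Gamma_{T'}$ when $T\subset T'$. Write $\Gamma_r$ for $\Gamma_{\{1,\dots,r\}}$. For a Boolean condition $\chi$, let $g^\chi$ equal $g$ where $\chi$ holds and $1$ elsewhere.

For each $g\in\Lambda$, fix an expression $g^m=\prod_j[u_j,v_j]$ with $u_j,v_j$ words in $\Lambda$. Then
$$g^{\neg\chi}=g\,(g^\chi)^{-1},\qquad (g^{\chi\wedge\chi'})^m=\prod_j[u_j^\chi,v_j^{\chi'}].\tag{1}$$

Call the elements $g$ and $g^{x_i}$, for $g\in\Lambda$ and $i\in T$, *basic*. Let $\varphi:\Gamma_T\to D$ be a homomorphism. By (1), each $\varphi(g^\chi)$ is a fixed term, with roots, in the images of the basic elements. So these images determine $\varphi$, and their span contains its image.

**Lemma 5.** Let $\varphi_T:\Gamma_T\to D$ be homomorphisms for all $T\subset\{1,\dots,r\}$ with $|T|\le3$, compatible under inclusion. Then they extend to a homomorphism $\Gamma_r\to D$.

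*Proof.* We may assume that the images span $D$. Let $Z$ be its center, and put $\bar D=D/Z$. Multiplication by $m$ is invertible on $Z$, so every homomorphism $\Gamma_T\to Z$ is trivial.

If $z$ is central modulo $Z$, then $y\mapsto[z,y]$ is a homomorphism $D\to Z$. Its kernel is root-closed and contains all the images, so $z\in Z$. Thus $\bar D$ has trivial center.

Let $K_{i,b}\le\bar D$ be the span of the images of the functions that are supported on $\{x_i=b\}$ and depend on at most one other variable. The groups $K_{i,0}$ and $K_{i,1}$ commute, since two such functions have disjoint supports and involve at most three variables together. Their product is root-closed and contains the images of all basic elements, so it is $\bar D$. In particular both groups are normal.

For $x\in\{0,1\}^j$, put $K_x=\bigcap_{i\le j}K_{i,x_i}$. For fixed $j$, these groups are normal, root-closed and pairwise commuting. We show by induction on $j$ that their product is $\bar D$. If this holds for $j$, then
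$$[\bar D,\bar D]\subset\prod_{x,b}[K_x,K_{j+1,b}]\subset\prod_{x,b}K_{xb}.$$
The right side is root-closed. The left side spans $\bar D$, since it contains the $m$-th power of the image of every basic element. This completes the induction.

For $j=r$ the product is direct, because $\bar D$ has trivial center. Let $\mathrm{pr}_x$ be the projection onto $K_x$. If $x_i\ne b$, then $\mathrm{pr}_x(K_{i,b})$ is central in $K_x$, hence in $\bar D$, and so is trivial. Therefore the homomorphism
$$\psi:\Gamma_r\to\bar D,\qquad \psi(f)=\prod_x\mathrm{pr}_x\big(\varphi_\emptyset(f(x))Z\big),$$
has the prescribed values on basic elements. It thus agrees with every $\varphi_T$ modulo $Z$.

By the Künneth formula, $m$ annihilates $H_1(\Gamma_r)$ and $H_2(\Gamma_r)$. The universal coefficient theorem then gives $H^2(\Gamma_r;Z)=0$, so $\psi$ lifts to $D$. On $\Gamma_T$ the lift differs from $\varphi_T$ by a homomorphism to $Z$, which is trivial. ∎

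**Lemma 6.** If $P\in$ FREGE, then for each $g\in\Lambda$ the equation $g=1$ has a recursive proof with $S$-roots.

*Proof.* **The circuit.** We may assume that the Inspector never repeats a query, and that it queries any gate it reports together with the inputs of that gate. For each sequence $s$ of answers, let $a_s$ be the next gate queried. Add the gates
$$t_\emptyset=1,\qquad t_{s1}=t_s\wedge a_s,\qquad t_{s0}=t_s\wedge\neg a_s.$$
The circuit still has polynomial depth.

**Names.** Introduce a name $a(g)$ for each gate $a$ and each $g\in\Lambda$, and extend the notation to words letter by letter. For a constant gate, define $a(g)$ as $g$ if the gate is true and as $1$ if it is false. For the other gates, define
$$(\neg a)(g)=g\,a(g)^{-1},\qquad (a\wedge b)(g)=\Big(\prod_j[a(u_j),b(v_j)]\Big)^{1/m}.$$

**Coherence.** Interpret $\Gamma$ and the names in a uniquely $S$-divisible group $D$. Call a tuple $\mathbf a=(a_1,\dots,a_r)$ of gates, with repetitions allowed, *coherent* if there is a homomorphism $\varphi_{\mathbf a}:\Gamma_r\to D$ with $g\mapsto g$ and $g^{x_i}\mapsto a_i(g)$.

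For fixed $r$, coherence is a fixed finite set of equations. They say that the terms for the generators $g^{\{x\}}$ satisfy a finite presentation of $\Gamma_r$ and give the prescribed values on basic elements. Subtuples of a coherent tuple are coherent. Conversely, by Lemma 5 and uniqueness, a tuple of length at least three is coherent if all its subtriples are.

We derive the coherence of every triple. For three constant gates, evaluation at the corresponding point of $\{0,1\}^3$ gives the homomorphism.

Otherwise write the triple as $(c,e,e')$, where $c=\mathrm{op}(a,b)$ has the highest level. Here constants are given level $0$, and $b=a$ for a NOT gate. Each subtriple of $(a,b,e,e')$ has a lower maximum level or fewer entries at that level. By induction these subtriples are coherent, and hence so is the quadruple. Compose its homomorphism with the substitution
$$\Gamma_3\to\Gamma_4,\qquad f\mapsto f(\mathrm{op}(x_1,x_2),x_3,x_4).$$
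By (1) and the definition of $c(g)$, the result shows that $(c,e,e')$ is coherent.

This induction has polynomial depth. So coherence is available for all tuples of bounded length.

**Assertions.** Let $\chi$ be a Boolean condition on a bounded tuple $\mathbf a$ of distinct gates. To *assert* $\chi$ is to claim that $\varphi_{\mathbf a}(g^{\{x\}})=1$ for every $g\in\Lambda$ and every assignment $x$ violating $\chi$.

Enlarging the tuple gives an equivalent assertion. In one direction, $g^{\{x\}}$ is the product of the $g^{\{y\}}$ over the extensions $y$ of $x$. In the other direction, (1) writes $(g^{\{y\}})^m$ as a product of commutators $[u_j^{\{x\}},v_j^{\{y\}}]$, and roots are unique.

Hence any propositional consequence of boundedly many assertions can be asserted. The defining condition of a gate can also be asserted. Indeed, by (1) and uniqueness, the homomorphism for a gate and its inputs factors through restriction to the consistent assignments.

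**Simulating the Inspector.** By induction on $|s|$, assert that $t_s$ implies each individual answer recorded in $s$. Then assert $\neg t_s$ by induction from the leaves.

At a leaf the Inspector may output a solution, which we return. Otherwise at most three recorded answers contradict the definition of a gate, and $\neg t_s$ follows. At an inner node, $\neg t_s$ follows from $\neg t_{s0}$ and $\neg t_{s1}$.

We have now asserted both $t_\emptyset$ and $\neg t_\emptyset$. So $\varphi_{(t_\emptyset)}$ is trivial, and $g=1$. ∎

### B.4 Contracting the manifold

**Lemma 7.** Let $M$ be connected, and let $m\ge0$ annihilate $\tilde H_*(M)$. Suppose that $[m]:S^1\to S^1$ has a two-sided based $P$-homotopy inverse. Suppose also that the generators of $\pi_1(M)$ are $P$-null relative to the base point. Then $\mathrm{id}_M$ is $P$-null.

*Proof.* By (F2) and (F3), the map $[m]$ has a two-sided $P$-homotopy inverse $h$ on every finite wedge of $i$-spheres, for $i\ge1$.

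We show by induction that the inclusion of the skeleton $M^i\to M$ is $P$-null. For $i=1$ this follows from the hypothesis, since $M^1$ is homotopy equivalent to a wedge of circles.

Let $i\ge2$, and put $Y=M\cup\operatorname{cone}(M^{i-1})$. By induction and (F2), $\mathrm{id}_M$ extends to a $P$-map $Y\to M$. It therefore suffices to show that the inclusion $M^i\to Y$ is $P$-null.

Write $\mathcal B_i\subset\mathcal Z_i\subset\mathcal C_i$ for the boundaries, cycles and chains of $M$. Up to homotopy, the inclusion factors through the wedge of $i$-spheres $W=M^i/M^{i-1}$. By the Hurewicz theorem,
$$\pi_i(W)=\mathcal C_i,\qquad \pi_i(Y)=\mathcal C_i/\mathcal B_i.$$
Since $\mathcal Z_i$ is a direct summand of $\mathcal C_i$, we have $W\simeq W'\vee W''$. Here $W'$ and $W''$ are wedges of $i$-spheres with $\pi_i(W')=\mathcal Z_i$ and $\pi_i(W'')\cong\mathcal C_i/\mathcal Z_i\cong\mathcal B_{i-1}$.

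Let $e:W'\to Y$ be the restriction of the map $W\to Y$. Because $m\mathcal Z_i\subset\mathcal B_i$, the map $e\circ[m]$ is null-homotopic. So $e\simeq_Pe\circ[m]\circ h$ is $P$-null. By (F2), the map $W\to Y$ extends over $\operatorname{cone}(W')\vee W''\simeq W''$. It remains to show that the induced map $f:M^i\to W''$ is $P$-null.

By the Hopf–Whitney theorem, homotopy classes of maps from the $i$-dimensional complex $M^i$ to the $(i-1)$-connected space $W''$ correspond to $H^i(M^i;\mathcal B_{i-1})$. The class of $f$ is that of the cochain $\partial:\mathcal C_i\to\mathcal B_{i-1}$.

Choose a projection $\pi:\mathcal C_{i-1}\to\mathcal Z_{i-1}$. Then $m\pi$ takes values in $\mathcal B_{i-1}$, and $m\partial=(m\pi)\circ\partial$ is a coboundary. Hence $[m]\circ f$ is null-homotopic, and $f\simeq_Ph\circ[m]\circ f$ is $P$-null. ∎

### B.5 Constructing the flow

**Lemma 8.** If $\mathrm{id}_M$ is $P$-null, then $P$ reduces to $\mathrm{Art}(M)$. The reduction uses flows with one coupling layer and $M\subset G(B)$.

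*Proof.* Let $F$ be a $P$-homotopy from the identity to a constant $x_0$. Choose an integer $R\ge1$ with $|x|\le R/2$ on $M$, and put $\varepsilon=\delta/9$.

Choose a PL function $s\ge0$ on $[-R-1,R+1]^d$ that vanishes on $M$, such that $\rho$ is defined on $\{s\le2\}$. Define
$$r(u)=\begin{cases}\rho(u)&s(u)\le1,\\F(\rho(u),s(u)-1)&1\le s(u)\le2,\\x_0&s(u)\ge2.\end{cases}$$
By (F2), this is a $P$-map to $M$. Near $M$ its algorithm simply evaluates $\rho$ and never returns a solution.

We approximate $r$ by a ReLU network, using the median technique of Fearnley et al. (2021). Take a grid of sufficiently small dyadic spacing $\eta=2^{-\mathrm{poly}}$. A Boolean circuit of polynomial size runs the algorithm for $r$ at a grid point, with total error at most $\varepsilon/\sqrt d$ after rounding. It outputs $0$ if the algorithm returns a solution.

A ReLU network of polynomial size extracts the bits of the grid point below $u$ and simulates this circuit. It is exact whenever every coordinate of $u$ is at least $\eta/(8d)$ from $\eta\mathbb Z$. Apply it to the $2d+1$ points
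$$u+\tfrac{j\eta}{2d+1}(1,\dots,1),\qquad 0\le j\le2d,$$
and let $\hat r(u)$ be the coordinatewise median. Each coordinate spoils at most one shift, so a majority of the evaluations are exact.

Consequently, for every $u\in[-R,R]^d$, either one of the $2d+1$ grid points yields a solution of $I$, or $r(u)$ is defined and $|\hat r(u)-r(u)|\le\varepsilon$. In particular, $|\hat r(x)-x|\le\varepsilon$ on $M$.

For $(z,w,w')\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{n-2d}$, set
$$G(z,w,w')=\big(x,\ 2\varepsilon(z-x/R),\ 2\varepsilon w'\big),\qquad x=\hat r(Rz)+2\varepsilon w.\tag{2}$$
This is one coupling layer between two invertible linear maps. For $x\in M$,
$$G^{-1}(x,0,0)=\Big(\frac xR,\ \frac{x-\hat r(x)}{2\varepsilon},\ 0\Big)\in B,$$
so no point is missed.

If $(z,w,w')\in B$ and $|\hat r(Rz)-r(Rz)|\le\varepsilon$, then $G(z,w,w')$ is within $3\varepsilon+4\varepsilon+2\varepsilon=\delta$ of $M$. Given an artifact, we therefore invert $G$ and recover a solution of $I$ from the $2d+1$ grid points associated with $Rz$. ∎

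### B.6 Proofs for Section 4

*Proof of Theorem 1.* The upper bounds were proved in Appendix B.1. By Lemma 8, each lower bound follows once we verify the hypotheses of Lemma 7.

In case 2, let $P\in$ PPAD and take $m=0$. By Lemma 3, the constant map $[0]$ has a based $P$-homotopy inverse. So the identity of $S^1$ is $P$-null relative to the base point, and hence so is every PL loop in $M$.

In cases 3 and 4, let $m\ge1$ be the order of $\tilde H_*(M)$, and let $P$ belong to the stated class. Then $P\in\mathrm{PPA}_p$ for every prime $p\mid m$. Also $P\in$ FREGE, by Lemma 3 in case 3 and by assumption in case 4. Composing the inverses from Lemma 3 gives a based inverse of $[m]$.

Put $\Gamma=\pi_1(M)$. Then $H_1(\Gamma)=H_1(M)$, and $H_2(\Gamma)$ is a quotient of $H_2(M)$ by Hopf's theorem. So $m$ annihilates both. Lemmas 6, 4 and 1, applied in this order, show that every generator of $\Gamma$ is $P$-null relative to the base point. ∎

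*Proof of Corollary 1.* Apply the reduction to a hard distribution of instances. The resulting flows miss no point, so they have artifacts by totality. Any artifact yields a solution of the instance. ∎

*Proof of Corollary 2.* For membership, repeat Appendix B.1 for a component $M_i$ with a nonzero Betti number in positive degree. Contract toward the center of $B_i$, and extend the cocycle by zero to the other components.

For hardness, let $P\in$ PPAD. The proof of case 2 shows that the identity of every connected polyhedron is $P$-null. The proof of Lemma 8 therefore gives a network $\hat r_i$ for each component $M_i$, which we may take to be bounded.

In (2), replace $\hat r(Rz)$ by a network that equals $\hat r_i(R(z-c_i))$ whenever $|z-c_i|\le1$. It is obtained by clamping each $\hat r_i$ with a fixed PL bump function and summing. Replace $x/R$ by a fixed PL map that equals $c_i+x/R$ near $M_i$, which costs a second coupling layer. For sufficiently small $\varepsilon$, the estimates of Lemma 8 hold in each ball $B_i$. ∎
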